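# Approximation Schemes for Fair Knapsack on Restricted Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fair Knapsack, voters with additive utilities share one set of items bought under a budget. The set should maximize Nash welfare, the geometric mean of one plus each voter's utility. Fluschnik, Skowron, Triphaus, and Wilker proved the problem NP-hard even for profiles that are both single-peaked and single-crossing, and proposed studying its approximability. We give a polynomial-time approximation scheme for single-peaked profiles with unary utilities. For single-crossing profiles we give a quasi-polynomial-time approximation scheme, which also allows binary-encoded utilities. Both schemes are deterministic, accept arbitrary costs, and never exceed the budget. Assuming Gap-ETH, accuracy $\varepsilon$ requires time $|I|^{\Omega(1/\sqrt\varepsilon)}$ on instances of size $|I|$, even for unary inputs that lie in both domains.

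## 1 Introduction

A city has a budget and a list of projects, each with a price. Every resident assigns a utility to every project, and the funded projects are enjoyed by all. Fluschnik, Skowron, Triphaus, and Wilker [9] call an affordable set of projects a *fair knapsack* if it maximizes Nash welfare. This rule carries the idea of Proportional Approval Voting (PAV) over to costs and cardinal utilities.

They found this kind of fairness to be computationally expensive. With unary utilities, their two other objectives (individually best and diverse knapsack) can be optimized in polynomial time on single-peaked and on single-crossing profiles. Fair Knapsack stays NP-hard on the intersection of these domains, even with unit costs and utilities in $\{0,\dots,6\}$.

Their paper ends by calling for approximation algorithms. Its own guarantee is a factor $1-1/e$ for the *logarithm* of the objective, which ensures Nash welfare only $\mathrm{OPT}^{1-1/e}$. To our knowledge, no constant factor for Nash welfare itself was known on either domain.

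We prove the following.

1. On single-peaked profiles with unary utilities and arbitrary costs, Fair Knapsack has a polynomial-time approximation scheme (PTAS). With binary-encoded utilities, the exponent of the running time grows by $O(\log\log m)$, where $m$ is the number of items.
2. On single-crossing profiles with arbitrary utilities and costs, it has a quasi-polynomial-time approximation scheme (QPTAS).
3. Under Gap-ETH, the exponent of any approximation scheme must be $\Omega(1/\sqrt\varepsilon)$, even for unary inputs in both domains. In particular, there is no efficient PTAS, that is, none with running time $f(\varepsilon)\operatorname{poly}(|I|)$.

| | general | single-peaked | single-crossing |
|---|---|---|---|
| exact solution | NP-hard [9] | NP-hard [9] | NP-hard [9] |
| approximation | no constant factor (Obs. 1) | **PTAS** (Thm. 1) | **QPTAS** (Thm. 2) |
| efficient PTAS | no (Obs. 1) | **no** (Thm. 3) | **no** (Thm. 3) |

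**Table 1.** Fair Knapsack with unary utilities. Observation 1 assumes $\mathrm P\ne\mathrm{NP}$, and Theorem 3 assumes Gap-ETH.

Thus the domain restrictions, which do not help with exact optimization, change the approximability entirely. For single-peaked profiles with unary utilities, Theorems 1 and 3 determine the best exponent up to a polynomial.

The main difficulty is that a voter's utility may come from one nearby item, from very many distant items, or from any scale in between. A dynamic program therefore has to remember $\Theta(\log m)$ positions on the axis, which gives quasi-polynomially many states. We show that, for fixed $\varepsilon$, a constant number of bits per position suffices on average. We describe a position by the rounded gain in welfare that it causes, and we process the positions in an order that keeps these gains small.

## 2 The Model

We use the model of [9]. There are voters $[n]=\{1,\dots,n\}$ and a set $A$ of $m\ge4$ items. Item $a$ has a nonnegative integer cost $c(a)$. Voter $i$ has an integer utility $u_i(a)\in[0,U]$ for it, where $U\geq 2$. Costs and utilities extend additively to sets. A *knapsack* is a set $S\subseteq A$ whose cost is at most the budget $B$. Put
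$$F(S)=\sum_{i=1}^n\ln\bigl(1+u_i(S)\bigr),\qquad \mathrm{NW}(S)=e^{F(S)/n}.$$

Fair Knapsack asks for a knapsack $S^*$ maximizing $\mathrm{NW}$. A knapsack $S$ is *$(1-\varepsilon)$-approximate* if $\mathrm{NW}(S)\ge(1-\varepsilon)\mathrm{NW}(S^*)$. Throughout, $0<\varepsilon\le1/2$. After rescaling $\varepsilon$, it suffices to achieve $F(S)\ge F(S^*)-O(\varepsilon n)$.

**Single-peaked profiles.** The items can be ordered so that each $u_i$ is nondecreasing up to some item $\pi_i$, the voter's peak, and nonincreasing from there on.

**Single-crossing profiles.** The voters can be ordered so that $\{i:u_i(a)\ge u_i(b)\}$ is an interval for all items $a,b$.

Such orders can be found in polynomial time (see [9]), so we take them as given.

**Example 1.** Two natural approaches fail on single-peaked profiles. First take $n$ unit-cost items and budget $n/2$, and let voter $i$ value only item $i$, at $U$. Buying half of every item gives welfare $1+U/2$, while no knapsack exceeds $\sqrt{1+U}$. So the fractional relaxation has an unbounded gap. Next take a voter who values the $j$-th item at $\lfloor m/j\rfloor$. If all items are bought, any constant number of them accounts for only an $O(1/\log m)$ share of her utility. So it does not suffice to track each voter's few best items.

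Our algorithms compare averages of logarithms of rationals with multiples of a step size $\tau\le 1$. Replacing $\tau$ by $\ln(1+\tau)\in[\tau/2,\tau]$ turns these into exact comparisons of rationals and changes only constants. We leave this replacement implicit.

## 3 Related Work

The closest algorithms concern approval utilities with unit costs. There, PAV and all concave Thiele rules can be computed exactly on the candidate interval domain, as shown by Peters [17]. The same holds on the voter interval domain, as shown by Avramidis et al. [2] and by Manurangsi and Sornat [15]. Dudycz et al. [6] determined the approximability of PAV on unrestricted profiles.

With costs and cardinal utilities, Gupta, Jain, and Seetharaman [11] gave an FPTAS on both of our domains for Diverse Knapsack, in which a voter counts only her best item. For the Nash welfare of shared items, Garg, Kulkarni, and Murhekar [10] gave an $O(n)$-approximation for unit costs and $B\ge n$. Fain, Munagala, and Shah [7] and Skowron [18] study relaxations of the core, which is a different objective. Dividing *private* goods among agents so as to maximize Nash welfare (see, e.g., [13]) is a different problem, and our results do not concern it.

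We borrow several general techniques:

- randomly shifted dissections, from Arora [1];
- guessing an approximate profile at a cut, from Bansal et al. [3];
- merging summaries along a binary counter, from Bentley and Saxe [4];
- approximating a set by a sample, from Vapnik and Chervonenkis [19];
- minimizing cost for each rounded profit, from Ibarra and Kim [12].

## 4 Approximating Fair Knapsacks

A standard argument shows that some restriction on the profile is necessary.

**Observation 1.** *Unless $\mathrm P=\mathrm{NP}$, Fair Knapsack has no polynomial-time constant-factor approximation, even with unit costs and unary utilities.*

*Proof.* Given $m$ sets and a number $k$, it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover at most two thirds of them [8]. Let the sets be items and the elements be voters, and put $B=k$. A voter has utility $U=(2m)^5$ for the sets containing her and $0$ for the others. The optimum is at least $(2m)^5$ in the first case and at most $(1+mU)^{2/3}\le(2m)^4$ in the second. ∎

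### 4.1 Single-Peaked Preferences

**Theorem 1.** *On single-peaked profiles, a $(1-\varepsilon)$-approximate knapsack can be computed deterministically in time*
$$m^{O(\varepsilon^{-2}\log(1/\varepsilon))}\cdot\bigl(\log(nmU)\bigr)^{O(\log\log m)}\cdot\operatorname{poly}(|I|).$$
*The middle factor is $(nmU)^{o(1)}$, so this is a PTAS when the utilities are encoded in unary.*

We need three tools: a tree that represents a solution, a way to compress distant items, and a schedule for applying the compression.

#### A tree of frames

Put
$$\kappa=\lceil3/\varepsilon\rceil,\qquad K=\kappa^2,\qquad R=\lceil\log_2m\rceil+1,\qquad N=K2^R.$$
Add $N$ dummy items, with zero cost and zero utility, at each end of the axis. We identify items with their positions. A *sequence* is a tuple $s_0<\dots<s_N$ of items that starts with a left dummy and ends with a right dummy.

A *frame* is a tuple $p=(p_0<\dots<p_K)$ together with a level $\ell\in\{0,\dots,R\}$. To *split* a frame of positive level, insert an item strictly between every two consecutive entries. The first $K+1$ and the last $K+1$ of the resulting items form its two children, of level $\ell-1$. They share one entry.

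A *root* is a frame of level $R$ that starts with a left dummy and ends with a right dummy. Splitting a root all the way to level $0$ produces a sequence, and every sequence arises from exactly one such tree. The frames of level $\ell$ in that tree are
$$\bigl(s_{(rK+j)2^\ell}\bigr)_{j=0}^K,\qquad 0\le r<2^{R-\ell}.$$
Let $V(p)=\{i:p_0<\pi_i\le p_K\}$. On each level these sets partition the voters, so every voter has a path from the root to a leaf.

A *marker* is an item with a weight. The markers of voter $i$ are:

- the $K+1$ entries of her leaf, each with weight $1$;
- for every non-root frame $p$ on her path, the $K$ entries of its sibling that are not in $p$, each with weight $2^\ell$, where $\ell$ is the level of $p$.

Let $\hat u_i$ be the weighted sum of her utilities for her markers.

**Lemma 1.** *If $S$ is the set of non-dummy items of a sequence, then $\hat u_i\le u_i(S)$ for all $i$. Every $S\subseteq A$ is the set of non-dummy items of some sequence with $\sum_i\ln(1+\hat u_i)\ge F(S)-\varepsilon n$.*

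*Proof.* Fix $i$, and define $z$ by $s_z<\pi_i\le s_{z+1}$. Both $s_z$ and $s_{z+1}$ lie in her leaf. To the right of $s_z$, the weight of each marker is the difference between its index and that of the preceding marker. Hence the total weight $\hat d$ of the markers with index in $(z,z+d]$ is the distance from $z$ to the last of these indices. In particular, $1\le\hat d\le d$ for $d\geq1$.

Let $f(d)$ be her utility for the $d$-th item of $S$ at or to the right of $\pi_i$, and let $f(d)=0$ if there is no such item. Then $\alpha_d=f(d)-f(d+1)$ is nonnegative. By summation by parts, the right side contributes $\sum_d\alpha_d\,d$ to $u_i(S)$ and $\sum_d\alpha_d\,\hat d$ to $\hat u_i$. The left side is symmetric. This proves the first claim.

For the second claim, choose $\sigma$ uniformly from $\{0,\dots,N/2-1\}$. Put $\sigma+1$ dummies before $S$, and complete the sequence with right dummies. The ratio $(1+\hat u_i)/(1+u_i(S))$ is a convex combination of $1$ and the ratios $\hat d/d$ from both sides, with coefficients independent of $\sigma$. Since $-\ln$ is convex, it suffices to prove $\mathbb E\ln(d/\hat d)\le3/\kappa$ whenever $\alpha_d>0$.

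Let $\lambda\ge0$ be the least integer with $\kappa2^\lambda\ge d$, and put $M=K2^\lambda\ge\kappa d$. As $d\le m$, we have $\lambda\le R-1$, so $M$ divides $N/2$. Let $z+h$ be the last index of the voter's frame of level $\lambda$. Since $z-\sigma$ is constant, $h$ is uniform in $[M]$.

Suppose that $h\ge d$. If $\lambda=0$, then $\hat d=d$. Otherwise the markers inside this frame have weight at most $2^{\lambda-1}<d/\kappa$. In both cases $\hat d\ge(1-1/\kappa)d$. If instead $h<d$, then $\hat d\ge h$, because $s_{z+h}$ is a marker. Therefore
$$\mathbb E\ln\frac d{\hat d}\le\frac2\kappa+\frac1M\sum_{h=1}^d\ln\frac dh\le\frac2\kappa+\frac dM\le\frac3\kappa.$$
Summing over the voters shows that some $\sigma$ has total loss at most $\varepsilon n$. ∎

#### Compressing markers

Define $u_i^+(a)=\max_{a'\ge a}u_i(a')$. This function is nonincreasing, and it equals $u_i(a)$ for $a\ge\pi_i$.

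A *window* is a set of $b$ consecutive levels, where $b$ is a power of two. A *right list* $X$ on a window contains, for each level $\ell$ in some subset of the window, $K$ markers of weight $2^\ell$. The markers are listed by increasing level. The list is *sorted* if their positions are nondecreasing. Its value to voter $i$ is
$$y_i(X)=\sum_{(a,w)\in X}w\,u_i^+(a).$$
Left lists are the mirror image. Put $L=\ln(1+2^RU)$. We repeatedly use the inequality
$$\frac{1+x+y}{1+x+y'}\le\frac{1+y}{1+y'}\qquad(x\ge0,\ y\ge y'\ge0).\tag{1}$$

**Lemma 2.** *Fix a window of $b$ levels, a nonempty set $W$ of voters, and $\delta\in(0,1)$. There is a polynomial-time computable map $X\mapsto X'$, defined on the sorted right lists on this window, such that:*

1. *$X'$ arises from $X$ by moving markers weakly to the right;*
2. *$\displaystyle\sum_{i\in W}\ln\frac{1+y_i(X)}{1+y_i(X')}\le\delta|W|$;*
3. *the map takes at most $L\cdot(K/\delta)^{O(Kb)}$ different values.*

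*Proof.* For a vector $y$, put $\Phi(y)=\frac1{|W|}\sum_{i\in W}\ln(1+y_i)$. Let $q=\delta/(Kb)$. We process the markers in phases, using list order within each phase.

- The initial phase processes the first marker of $X$.
- For $\Delta=b/2,b/4,\dots,1$, cut the window into consecutive parts of $\Delta$ levels. Phase $\Delta$ processes the first marker of every nonempty part, unless it has already been processed.
- The final phase processes all remaining markers.

This order depends only on which levels occur in $X$.

Let $y$ and $y'$ be the value vectors of the markers processed so far, at their old and new positions respectively. Suppose the next marker has weight $w$. Define the *code* of a position $a$ as
$$\left\lfloor\frac{\Phi\bigl(y'+w\,u^+(a)\bigr)-\Phi(y')}{q}\right\rfloor.$$
Move the marker to the rightmost position with the same code as its old position. This gives (1) in the statement. The set of levels and the sequence of codes determine $X'$, by induction along the processing order.

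We have $y\ge y'$ coordinatewise. By inequality (1), adding the marker at its old position to both vectors does not increase $\Phi(y)-\Phi(y')$. Moving it then increases this difference by at most $q$. There are at most $Kb$ markers, so at all times
$$0\le\Phi(y)-\Phi(y')\le\delta.\tag{2}$$
This proves the second assertion.

It remains to count the code sequences. By (2), if $\Phi(y)$ grows by $G$ during a phase, then the codes of that phase sum to at most $(G+\delta)/q$. The number of $r$-tuples of nonnegative integers with sum at most $\rho r$ is at most $(e(\rho+1))^r$.

The initial code lies between $0$ and $L/q$.

In phase $\Delta$, each part of $2\Delta$ levels receives at most one new marker. The first marker of that part was processed earlier. Since $X$ is sorted, the new marker lies weakly to its right, and its weight is at most $2^{2\Delta-1}$ times as large. Thus every $y_i$ grows by a factor of at most $4^\Delta$, and $G\le2\Delta$. The phase has at most $b/(2\Delta)$ codes, with sum at most $3\Delta/q$. It therefore has at most
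$$\bigl(20\Delta^2K/\delta\bigr)^{b/(2\Delta)}$$
possible code sequences. The sums of $1/\Delta$ and of $(\ln\Delta)/\Delta$ over all powers of two converge, so the product of these bounds is $(K/\delta)^{O(b)}$.

Before the final phase, the first marker of every level has been processed. Hence this phase multiplies each $y_i$ by at most $K$. It has at most $Kb$ codes, with sum at most $K/q$, which gives $(K/\delta)^{O(Kb)}$ possibilities. Multiplying all these bounds by the $2^b$ choices of levels proves the third assertion. ∎

#### Scheduling the compressions

Compressing all markers after every split would add up $R$ errors. Instead, we compress long lists rarely, and short lists often but more accurately.

The compression depends on $W$, so we first restrict the sets $W$ that can occur. Number the voters in order of their peaks, so that $V(p)$ is an interval. If it is nonempty, let $h=\lceil\log_2|V(p)|\rceil$, and fix an integer $j\geq 0$ with
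$$V(p)\subseteq W(p):=[n]\cap\bigl(j2^h,(j+2)2^h\bigr].$$
Then $|W(p)|\le4|V(p)|$, and every voter lies in only $O(\log 2n)$ sets of this form.

On a path from the root, *step $t$* enters a frame of level $R-t$ and supplies $K$ markers from its sibling. Partition the steps $1,\dots,t$ into consecutive *chunks* according to the binary expansion of $t$, largest first. For example, $t=11$ gives the chunks $\{1,\dots,8\}$, $\{9,10\}$, and $\{11\}$.

A *state* consists of a frame and, for each chunk, a right list and a left list on the corresponding window. Root states have no lists. Neither do states whose frame has no voters.

Given a state and a split of its frame, the state of a child $p$ with $V(p)\neq\emptyset$ is computed as follows. Let $t$ be the step that enters $p$, and let $b$ be the largest power of two dividing $t$.

1. Concatenate the right markers supplied by step $t$, if any, with the stored right lists for steps $t-b+1,\dots,t-1$. List them by increasing level, with the new markers in order of position.
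2. Replace each position by the minimum of itself and all later positions. The list is now sorted.
3. Apply Lemma 2 with $W(p)$ and $\delta_b=\frac{\varepsilon}{16}(b/R)^2$. Store the result for the chunk $\{t-b+1,\dots,t\}$.
4. Do the same, mirrored, on the left. Keep all older chunks unchanged.

A tree of frames thus determines a state at every node. For a voter $i$ with leaf $p$, let $\tilde u_i$ be $\sum_{j=0}^Ku_i(p_j)$ plus her value for all lists stored at that leaf.

**Lemma 3.** *For every sequence, $\tilde u_i\le\hat u_i$ for all $i$, and*
$$\sum_i\ln(1+\tilde u_i)\ge\sum_i\ln(1+\hat u_i)-\varepsilon n.$$

*Proof.* We claim that a stored right marker never lies to the left of its original position. Compression clearly preserves this. So does taking minima, because the original positions increase along the list. For a voter of the frame, the original positions lie at or to the right of her peak, where $u_i^+=u_i$. Together with the mirrored statement, this gives $\tilde u_i\le\hat u_i$.

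Let $v_i^t$ be the value to $i$ of the lists stored after step $t$ of her path, plus the original value of her remaining markers. Then $v_i^0=\hat u_i$ and $v_i^R=\tilde u_i$. Taking minima cannot lower this value. By (1), a compression lowers the logarithm of one plus this value by at most the $i$-th term of the sum in Lemma 2.

All terms of that sum are nonnegative. So the two compressions at $p$ cost the voters of $V(p)$ at most $2\delta_b|W(p)|\le8\delta_b|V(p)|$ in total. The sets $V(p)$ of one level partition the voters, and at most $R/b$ steps use a given $b$. Summing over the powers of two $b\le R$, the total loss is at most
$$8n\sum_b\frac Rb\,\delta_b=\frac{\varepsilon n}2\sum_b\frac bR\le\varepsilon n.\qquad∎$$

**Lemma 4.** *At most $m^{O(K\log(1/\varepsilon))}\cdot(\log(nmU))^{O(\log\log m)}$ states are reachable from roots.*

*Proof.* There are $(Km)^{O(K)}$ frames. Fix a frame $p$ and a voter $i\in V(p)$. The level of $p$ determines its chunks. Their sizes are distinct powers of two, each at most $R$.

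The two lists of a chunk of size $b$ are outputs of Lemma 2 for a set $W(p')$, where $p'$ is $p$ or an ancestor of $p$. This set contains $i$, so there are $O(\log2n)$ choices for it. The chunk therefore has at most
$$O(\log 2n)\cdot L^2\cdot(K/\delta_b)^{O(Kb)}$$
possible contents.

There are $O(\log R)$ chunks, so the first two factors contribute $(\log(nmU))^{O(\log\log m)}$ overall. The product of the last factors has logarithm
$$O(K)\sum_b b\left(\ln\frac{16K}\varepsilon+2\ln\frac Rb\right)=O\bigl(KR\log(1/\varepsilon)\bigr),$$
because $\sum_bb$ and $\sum_bb\ln(R/b)$ are both $O(R)$. Since $R=O(\log m)$, the bound follows. ∎

*Proof of Theorem 1.* Generate all reachable states. Put $\gamma=\varepsilon n/2^R$. Give a leaf state with frame $p$ the cost $\sum_{j=1}^Kc(p_j)$ and the score
$$\left\lfloor\frac1\gamma\sum_{i\in V(p)}\ln(1+\tilde u_i)\right\rfloor.$$
The cost and score of a subtree are the sums over its leaves. Scores are at most $2^R\ln(1+(N+1)U)/\varepsilon$.

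For every state and every score, compute the minimum cost of a complete subtree below that state with that score. This is done bottom-up. Try each of the $(Km)^{O(K)}$ splits, which determines both child states, and each division of the score between the children. By Lemma 4, this takes the claimed time.

Among all trees of cost at most $B$, take one of maximum score, and output its set $S$ of non-dummy items. The leaves pay for each of $s_1,\dots,s_N$ exactly once, so $S$ is a knapsack. By Lemmas 1 and 3, $F(S)$ is at least $\gamma$ times the score of the tree.

By the same lemmas, $S^*$ has a tree with $\sum_i\ln(1+\tilde u_i)\ge F(S^*)-2\varepsilon n$. Rounding at its $2^R$ leaves loses at most another $\varepsilon n$. Hence $F(S)\ge F(S^*)-3\varepsilon n$. ∎

The same algorithm handles the two related objectives discussed in [9].

**Corollary 1.** *For single-peaked profiles with unary utilities and fixed $\varepsilon$, one can compute in polynomial time:*

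1. *a knapsack within a factor $1-\varepsilon$ of the maximum of $\bigl(\prod_iu_i(S)\bigr)^{1/n}$;*
2. *a knapsack within an additive $\varepsilon n$ of the maximum PAV score $\sum_i\sum_{j=1}^{u_i(S)}1/j$.*

*Proof.* Score the leaves with $\varphi(\tilde u_i)$, where $\varphi$ is the logarithm or the harmonic function, respectively. Both are increasing and satisfy $\varphi(x)-\varphi(x')\le2\ln\frac{1+x}{1+x'}$ for integers $x\ge x'$, provided that $x'\ge1$ in the case of the logarithm. So the loss from Lemmas 1 and 3 at most doubles.

For the first objective, discard every leaf state in which some voter has $\tilde u_i=0$. A voter's leaf contains her best selected item, so no tree with a positive product is lost. If no affordable tree remains, the optimum is zero and any knapsack will do. ∎

### 4.2 Single-Crossing Preferences

Here there is no axis along which to split the items. We show that a suitable split can be guessed.

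**Theorem 2.** *On single-crossing profiles, a $(1-\varepsilon)$-approximate knapsack can be computed deterministically in time $2^{\varepsilon^{-2}\log^{O(1)}(nm)}\cdot\operatorname{poly}(|I|)$. Costs and utilities may be encoded in binary.*

Call two weighted sets of items *$\eta$-close* if they have the same total weight $k$, and their weights on every set $\{a:u_i(a)\ge\theta\}$ differ by at most $\eta k$. Ordinary sets have unit weights. Closeness satisfies the triangle inequality and is preserved by disjoint unions. If $X$ and $Y$ are $\eta$-close and supported on $Q$, then summing over the integer thresholds $\theta$ gives
$$|u_i(X)-u_i(Y)|\le\eta k\max_{a\in Q}u_i(a).\tag{3}$$
A maximum over the empty set is read as zero.

Put $J=2\lceil\log_2m\rceil+1$. A *division* of $C\subseteq A$ is a family of at most $J$ disjoint subsets of $C$, called *classes*, each labeled left or right.

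**Lemma 5.** *Given a voter $x$ and a set $C\subseteq A$, one can list $m^{O(\log m)}$ divisions of $C$, in polynomial time per division, with the following property. For every $S\subseteq C$, some listed division covers $S$ and satisfies*
$$|S\cap Q|\cdot\max_{a\in Q}u_i(a)\le4\,u_i(T)\tag{4}$$
*whenever $Q$ is a left class and $i\ge x$, or $Q$ is a right class and $i\le x$. Here $T$ is any set such that $T\cap Q'$ is $\frac14$-close to $S\cap Q'$ for every class $Q'$.*

*Proof.* Order the items by decreasing $u_x$, breaking ties first by decreasing $u_n$ and then in a fixed way. Call this order $\succ$. If $S$ is empty, use no classes. Otherwise let $s_1\succ\dots\succ s_k$ be the items of $S$. Make $\{s_1\}$ a left class. Then $T$ contains $s_1$, so (4) holds for this class.

For each $j\geq0$ with $2^j<k$, consider the layer
$$\{a\in C:\ s_{2^j}\succ a\succeq s_{\min(2^{j+1},k)}\}.$$
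Let $\theta_j$ be a median of $u_n(s_1),\dots,u_n(s_{2^j})$, chosen among these values. The items of the layer with $u_n(a)\le\theta_j$ form a left class, and the others form a right class. The classes cover $S$. They are specified by $O(\log m)$ items, so we can list all possibilities.

Fix an item $a$ in a class $Q$ of layer $j$. Let $T_j$ be the part of $T$ in $\{s_1\}$ and the earlier layers. Every $h\in T_j$ satisfies $h\succ a$, and $T_j$ is $\frac14$-close to $\{s_1,\dots,s_{2^j}\}$. Hence at least $2^j/4$ of its items have $u_n(h)\ge\theta_j$, and at least $2^j/4$ have $u_n(h)\le\theta_j$.

If $Q$ is a left class, take an item $h$ of the first kind. Voters $x$ and $n$ both weakly prefer $h$ to $a$, so all voters $i\ge x$ do.

If $Q$ is a right class, take an item $h$ of the second kind. Then $u_n(a)>u_n(h)$, so $h\succ a$ and the tie-breaking rule give $u_x(h)>u_x(a)$. The interval $\{i:u_i(a)\ge u_i(h)\}$ contains $n$ but not $x$. It therefore contains no $i\le x$.

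In both cases $u_i(T)\ge2^ju_i(a)/4$ for the voters in question. Since $|S\cap Q|\le2^j$, inequality (4) follows. ∎

*Proof of Theorem 2.* Put
$$H=\lceil\log_2m\rceil+\lceil\log_2(n+1)\rceil,\qquad\delta=\frac\varepsilon{4H},\qquad\eta=\frac\delta{12HJ},\qquad\rho=\left\lceil\frac{\ln(4nm)}{\eta^2}\right\rceil.$$
A *sketch* is either empty or a multiset of $\rho$ items, each of weight $k/\rho$, for some $k\in[m]$. There are $m^{O(\rho)}$ sketches. Every set is $\eta$-close to a sketch supported on it. To see this, sample $\rho$ of its items independently and uniformly, and apply Hoeffding's inequality to the at most $nm$ nonempty sets $\{a:u_i(a)\ge\theta\}$.

*The algorithm.* A recursive call receives an interval $Z$ of voters, a set $C$ of items, a family $\mathcal Q$ of subsets of $A$, and numbers $y_i\ge0$ for $i\in Z$. Its objective is
$$G(T)=\sum_{i\in Z}\ln\bigl(1+y_i+u_i(T)\bigr).$$
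It returns a family of subsets of $C$. If $Z=\emptyset$ and $|C|\le1$, it returns all of them. Otherwise it makes pairs of subcalls.

- If $Z=\emptyset$, it halves $C$ and recurses on the two halves, with the same $\mathcal Q$.
- If $Z\ne\emptyset$, let $x$ be its median voter. The call tries every division from Lemma 5 and every choice of a sketch $P_Q$ supported on each class $Q$. The left subcall receives the voters $i<x$ of $Z$, the union of the left classes, the family $\mathcal Q$ extended by the left classes, and the numbers $y_i+\sum_{Q\text{ right}}u_i(P_Q)$. The right subcall is symmetric and receives the voters $i>x$.

The *candidates* are all unions $T_{\rm L}\cup T_{\rm R}$ of sets returned by the two subcalls of a pair.

The call then prunes its candidates. Consider every assignment of a sketch to each $Q\in\mathcal Q$, and every integer $g\ge0$, with $g=0$ if $Z=\emptyset$. Among the candidates $T$ with $G(T)\ge g\delta|Z|$ and with each $T\cap Q$ being $\eta$-close to its sketch, the call keeps a cheapest one, if there is any. Only polynomially many values of $g$ can occur.

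We start with $Z=[n]$, $C=A$, $\mathcal Q=\emptyset$, and $y=0$. We output the returned knapsack with the largest value of $F$.

*Running time.* The recursion has depth at most $H$, and $|\mathcal Q|\le HJ$. Each call makes $m^{O(\rho J)}$ subcalls and returns $m^{O(\rho HJ)}\operatorname{poly}(|I|,1/\varepsilon)$ sets. This gives the claimed bound.

*Correctness.* Consider a call with at most $h$ levels of recursion below it. We show by induction that for every $S\subseteq C$ it returns a set $T$ such that:

- (a) $c(T)\le c(S)$;
- (b) $T\cap Q$ is $2h\eta$-close to $S\cap Q$ for all $Q\in\mathcal Q$;
- (c) $G(T)\ge G(S)-4h\delta|Z|$.

The base case is immediate. Otherwise, if $Z\ne\emptyset$, choose the division that Lemma 5 provides for $S$, and sketches $P_Q$ that are $\eta$-close to $S\cap Q$. Whether or not $Z$ is empty, $S$ splits into sets $S_{\rm L}$ and $S_{\rm R}$ for the two subcalls. Induction provides sets $T_{\rm L}$ and $T_{\rm R}$. Their union $T$ satisfies (a). It also satisfies (b) with $2(h-1)\eta$, both for $\mathcal Q$ and for any new classes.

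Suppose that $Z\ne\emptyset$. Since $2H\eta\le1/4$, inequality (4) holds for $T$, and it also holds with $S$ in place of $T$. Let $P$ be the sum of the sketches of the right classes. For $i<x$, inequalities (3) and (4), together with $4J(2H+1)\eta\le\delta$, give
$$|u_i(P)-u_i(S_{\rm R})|\le\delta u_i(S),\qquad|u_i(P)-u_i(T_{\rm R})|\le\delta u_i(T).$$
Consequently,
$$1+y_i+u_i(P)+u_i(S_{\rm L})\ge(1-\delta)\bigl(1+y_i+u_i(S)\bigr),$$
$$1+y_i+u_i(P)+u_i(T_{\rm L})\le(1+\delta)\bigl(1+y_i+u_i(T)\bigr).$$
The left-hand sides are exactly the arguments of the logarithms in the left subcall. Passing from its objective to $G$ thus loses at most $3\delta$ per voter. The same holds for the voters $i>x$.

For voter $x$, inequality (4) applies to all classes, so $u_x(T)\ge(1-\delta)u_x(S)$. Altogether, $G(T)\ge G(S)-(4h-1)\delta|Z|$.

Pruning replaces $T$ by a set that costs no more, is $2\eta$-close to $T$ on each $Q\in\mathcal Q$, and loses at most $\delta|Z|$ in $G$. This proves (a)–(c). Applying them to $S^*$ in the initial call yields a knapsack $T$ with $F(T)\ge F(S^*)-\varepsilon n$. ∎

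### 4.3 A Lower Bound on Both Domains

Gap-ETH [5, 14] asserts the following for some constant $\beta>0$. No algorithm running in time $O(2^{\beta r})$ distinguishes satisfiable 3-CNF formulas with $r$ variables and $O(r)$ clauses from those in which every assignment violates a $\beta$ fraction of the clauses.

The standard gap-preserving reduction to Max-Cut [16] has linear size. So Gap-ETH yields a constant $\alpha>0$ such that the maximum cut of a loopless multigraph with $E$ edges cannot be estimated within $\alpha E$ in time $O(2^{\alpha E})$.

**Theorem 3.** *Assume Gap-ETH. There is a constant $c_0>0$ such that, for every sufficiently small $\varepsilon$, no algorithm computes a $(1-\varepsilon)$-approximate knapsack in time $O(|I|^{c_0/\sqrt\varepsilon})$. This holds even if utilities and costs are unary and the profile is both single-peaked and single-crossing.*

*Proof.* Let $D$ be a sufficiently large integer depending only on $\alpha$. Put
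$$g=\left\lfloor\frac1{D\sqrt\varepsilon}\right\rfloor\ge1,\qquad\eta=\frac1{Dg^2},$$
so that $\varepsilon\le\eta/D$. Take a multigraph with vertex set $[\nu]$, edge set $[E]$, and no isolated vertices. We may assume that $E$ is large in terms of $D$ and $g$. All constants hidden in $O(\cdot)$ below are absolute.

*Items.* Put $M=E/\eta$. Every edge $e$ has two *edge items* $a_e$ and $b_e$. Every vertex $j$ has a *bundle* of $M_j=M2^{\lceil j/g\rceil}$ items. For a set containing $n_j$ items of each bundle $j$, define
$$x_j=\frac{n_j}{M_j},\qquad P_j=\frac{n_1+\dots+n_j}{M_j},\qquad P_j^-=\frac{n_1+\dots+n_{j-1}}{M_j}.$$
Note that $P_j\le2g$. For an edge $e$ with endpoints $j<k$, put
$$z_e=P_j+P_k^-,\qquad z'_e=P_j^-+P_k.$$
Then $z_e-z'_e=x_j-x_k$, and $0\le z_e,z'_e\le4g$. Both $z_e$ and $z_e'$ are additive set functions. Their values on single items are at most $1/M$, and do not increase from one bundle to the next.

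*Voters.* Every edge $e$ has three voters, with the following provisional utilities $\bar u$.

| | $a_e$ | $b_e$ | other edge items | bundle item $a$ |
|---|---|---|---|---|
| first voter | $2$ | $1$ | $\eta/M$ | $\eta\,z_e(\{a\})$ |
| second voter | $1$ | $2$ | $\eta/M$ | $\eta\,z'_e(\{a\})$ |
| third voter | $1$ | $1$ | $0$ | $0$ |

On the real line, place $a_e$ at $2e$ and $b_e$ at $2e+1$. Place the bundle items at distinct integers beyond $5E$, in the order of the bundles. Place the first and third voters of $e$ at $2e+\frac14$, and the second at $2e+\frac34$. Each voter's distances to the items are distinct, and her provisional utility is nonincreasing in the distance.

Put $T=\lceil E/g\rceil+5$ and $\Lambda=3m2^T$. The actual utilities are
$$u_i(a)=m\lceil\Lambda\bar u_i(a)\rceil+\#\{\text{items farther from $i$ than $a$}\}.$$
They decrease strictly with distance, so the profile is single-peaked and single-crossing. Moreover,
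$$1+u_i(S)=m\Lambda\bigl(\bar u_i(S)+r_i(S)\bigr),\qquad0<r_i(S)\le2^{-T}\le\eta^2.$$

*Costs.* Let $\lambda(S)=\sum_e(z_e+z'_e)\in[0,8gE]$. A bundle item $a$ costs $M_\nu\lambda(\{a\})$, which is a positive integer. An edge item costs $C=8gEM_\nu+1$. We create one instance for each integer $t\in[0,8gE]$, with budget $EC+M_\nu t$. A knapsack contains at most $E$ edge items. A set with exactly $E$ edge items is a knapsack if and only if $\lambda(S)\le t$.

*The objective.* Write
$$F'(S)=F(S)-3E\ln(m\Lambda)-E\ln2=\sum_e\phi_e.$$
Here $\phi_e$ is the sum of $\ln(\bar u_i(S)+r_i(S))$ over the three voters of $e$, minus $\ln2$.

If $S$ contains neither item of $e$, then $\phi_e\le-T\ln2$, because of the third voter. If it contains both, then $\phi_e\le5\ln2$.

Suppose it contains exactly one. The other edge items give each voter of $e$ provisional utility at most $2\eta^2$. By Taylor expansion, $\phi_e$ equals $\eta(z_e/2+z'_e)$ if $a_e$ is chosen and $\eta(z_e+z'_e/2)$ if $b_e$ is chosen, up to an error $O(\eta^2g^2)=O(\eta/D)$. That is,
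$$\phi_e=\frac\eta4\Bigl(3(z_e+z'_e)\pm(x_j-x_k)\Bigr)+O(\eta/D),\tag{5}$$
where the choice of the item determines the sign.

*Recovering the cut.* Let $S$ be a $(1-\varepsilon)$-approximate knapsack for some $t$. Then $F'(S)$ is within $6\varepsilon E=O(\eta E/D)$ of the optimum. Comparing with the knapsack $\{a_e:e\in[E]\}$ gives $F'(S)\ge-O(\eta E/D)$.

Suppose that $d\ge1$ edges have no item in $S$. Then at most $d$ edges have two, so
$$F'(S)\le9\eta gE-d(T-5)\ln2\le-\frac E{2g}.$$
For large $D$ this contradicts the previous bound. Hence $S$ has exactly one item of each edge, and $\lambda(S)\le t$.

Let $X(S)$ be the sum of $|x_j-x_k|$ over all edges. By (5),
$$F'(S)\le\frac\eta4\bigl(3t+X(S)\bigr)+O(\eta E/D).$$
Let $\mu$ be the size of a maximum cut. Cutting at a uniformly random threshold on the numbers $x_j$ shows that $X(S)\le\mu$.

Conversely, form a set $S_0$ from the full bundles on one side of a maximum cut and, for each edge, the item with the favorable sign in (5). For $t=\lceil\lambda(S_0)\rceil$ this is a knapsack, and
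$$F'(S_0)\ge\frac\eta4\bigl(3(t-1)+\mu\bigr)-O(\eta E/D).$$
For this $t$ we obtain $X(S)\ge\mu-3-O(E/D)\ge\mu-\alpha E$. So the maximum of $X(S)$ over all $t$ estimates $\mu$ within $\alpha E$.

Since $\nu\le2E$, each instance has size $2^{O(E/g)}\operatorname{poly}(E,g,D)$ in unary. Also $1/\sqrt\varepsilon\le2Dg$. An algorithm as in the statement would therefore estimate $\mu$ in time $2^{O(c_0DE)}\operatorname{poly}(E)$. This contradicts Gap-ETH when $c_0$ is small enough in terms of $\alpha$ and $D$. ∎

## 5 Conclusion

On unrestricted profiles, the Nash welfare of a fair knapsack cannot be approximated within any constant unless $\mathrm P=\mathrm{NP}$. On single-peaked profiles with unary utilities, it can be approximated arbitrarily well in polynomial time. This covers the instances that Fluschnik et al. used to prove hardness on restricted domains. Under Gap-ETH, the best exponent for this case lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$.

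Two cases remain in which our schemes are not polynomial. For single-peaked profiles with binary-encoded utilities, our bound for fixed $\varepsilon$ is $|I|^{O(\log\log m)}$. For single-crossing profiles, it is quasi-polynomial. We do not know whether either case admits a PTAS.
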